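\documentclass[11pt,reqno]{amsart}

\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hyp}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diver}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\err}{\mathsf{e}}

\begin{document}

\title[Error estimates for a price formation MFG scheme]{Uniform error estimates for a semi-Lagrangian scheme and its price iteration in a price formation MFG model}
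\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the fully discrete semi-Lagrangian scheme of Ashrafyan and Gomes for a mean-field game of price formation, with any number of assets. The trading cost is smooth and uniformly convex, the supply is Lipschitz, and the initial density has compact support and bounded variation. The terminal cost is Lipschitz and semiconcave, and the potential is Lipschitz with a bounded $\gamma$-H\"older Hessian, $0\le\gamma\le1$. With no relation between the time step $h$ and the mesh size $\rho$, we prove that the price and the value function converge uniformly with error $O(\delta^{(1+\gamma)/2})$. Here $\delta=h+\rho$ for convex costs and $\delta=h+\rho+\rho^2|\log(h+\rho)|/(h+\rho)$ in general. For $\gamma=1$, both bounds for the price are optimal in the worst case. The price iteration that accompanies the scheme, damped if the costs are not convex, reaches this accuracy in $O(|\log(h+\rho)|)$ steps.
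\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the accuracy of a numerical method for first-order mean-field games (MFGs) of price formation. MFGs, introduced in \cite{LL,HMC}, describe equilibria among a continuum of optimizing agents. In the model of Gomes and Sa\'ude \cite{GS}, the agents interact only through a price, which adjusts so that their total demand equals a given supply. We allow $d\geq1$ assets.

\begin{problem}\label{pro1}
Let $\bar m$ be a probability density on $\R^d$, $\bar u:\R^d\to\R$ a terminal cost, $Q:[0,T]\to\R^d$ a supply, and $H(x,p)=H_0(p)-V(x)$ a Hamiltonian. Find $u:\R^d\times[0,T]\to\R$, $m:[0,T]\to\mathcal P(\R^d)$, and $\varpi:[0,T]\to\R^d$ such that
\begin{equation}\label{eq:MFG}
\begin{cases}
-u_t+H(x,\varpi(t)+Du)=0,\\
m_t-\diver\big(D_pH(x,\varpi(t)+Du)\,m\big)=0,\\
-\int_{\R^d}D_pH(x,\varpi(t)+Du)\,dm(t)=Q(t),
\end{cases}
\end{equation}
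with $u(\cdot,T)=\bar u$ and $m(0)=\bar m$.
\end{problem}

The state $x$ lists the holdings of an agent, $u$ is the value function, $m$ is the distribution of holdings, and $\varpi$ is the price. The last equation in \eqref{eq:MFG} is the balance condition. Section~\ref{sec:background} describes the underlying control problem, and Section~\ref{sec:assumptions} lists our hypotheses.

Building on the work of Carlini and Silva \cite{CS}, Ashrafyan and Gomes \cite{AG} proposed a fully discrete semi-Lagrangian (SL) scheme for Problem~\ref{pro1}, together with an iteration on the price for solving it. Their main result \cite[Proposition 7.7]{AG} treats $d=1$ with $V$ and $\bar u$ convex. If the time step $h$ and the mesh size $\rho$ tend to zero and $\rho^2/h\to0$, then a subsequence of the discrete solutions converges weakly to a weak solution defined through monotonicity. For the price, the convergence is weak-$*$ in $L^\infty$. No rate is given, and the convergence of the iteration is only observed numerically.

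Other methods for this model include the variational approach of \cite{ABGG} and the neural network approach of \cite{GGL}, which comes with a posteriori estimates. For one asset and a quadratic trading cost, Wang, Wu Fung, and Nurbekyan \cite{WFN} characterize equilibrium prices as optimizers of a dual functional, without convexity of $V$ or $\bar u$, and derive a primal-dual algorithm. Gevorgyan and Gomes \cite{GG} prove that an extragradient method for an upwind discretization converges on each fixed grid. They observe price errors of about first order, but do not prove convergence under mesh refinement. For first-order MFGs without a balance condition, M\'esz\'aros and Osborne \cite{MO} obtain rates for a particle method under displacement monotonicity. For a single Hamilton-Jacobi equation, $L^p$ estimates for SL schemes appear in \cite{BC}, and the optimal vanishing viscosity rate, which contains a logarithm, was found in \cite{CD,CG}. To our knowledge, no rate was known for a grid-based discretization of Problem~\ref{pro1}.

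Our main result, Theorem~\ref{thm:main}, is an error estimate for the scheme of \cite{AG}. It holds under Assumptions~\ref{hyp:H}--\ref{hyp:m}, in every dimension, and with no relation between $h$ and $\rho$. Let $\gamma\in[0,1]$ be the H\"older exponent of $D^2V$, where $\gamma=0$ only means that $D^2V$ is bounded and continuous. Set
\begin{equation}\label{eq:delta}
\delta=
\begin{cases}
h+\rho&\text{if $V$ and $\bar u$ are convex},\\[1mm]
h+\rho+\dfrac{\rho^2}{h+\rho}\,|\log(h+\rho)|&\text{otherwise},
\end{cases}
\qquad\quad \delta_\gamma=\delta^{(1+\gamma)/2}.
\end{equation}
For every solution of the scheme, the errors in the price and in the value function are at most $C\delta_\gamma$ in the uniform norm. The error in the distribution is at most $C\delta_\gamma$ against $C^{1,\gamma}$ test functions, and at most $C\delta^{1/2}$ in the Wasserstein distance $\mathcal W_1$. In particular, under the hypotheses of \cite{AG} the price converges uniformly with order $1/2$, and with order $1$ if $V''$ is also Lipschitz.

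Theorem~\ref{thm:algorithm} treats the iteration. In the convex case, the algorithm of \cite{AG} has error at most $C(\lambda^q+\delta_\gamma)$ after $q$ steps, from any bounded initial guess, with $\lambda<1$ independent of the mesh. Without convexity, the same holds with a mesh-independent damping. We do not claim that the iterates converge on a fixed grid.

Proposition~\ref{prop:sharp} gives worst-case lower bounds for the price error. For $\gamma=1$, both lines of \eqref{eq:delta} are optimal on every sufficiently fine mesh, already for $d=1$. For $\gamma<1$, the exponent $(1+\gamma)/2$ is optimal for nonconvex data in dimension two. We do not know whether it is optimal for $\gamma<1$ when the data are convex or $d=1$.

The main difficulty is that the price is determined by an average of a nonlinear function of $Du$ against $m$, and $Du$ may be discontinuous. Estimating $Du$ and $m$ separately loses a square root. Instead, we read the scheme of Section~\ref{sec:discretization} as a controlled Markov chain, as is classical in stochastic control \cite{KD} and as was done for transport schemes in \cite{DL,DLV}. In Section~\ref{sec:estimates}, we show that the chain and the discrete gradient along it solve the Hamiltonian system up to a martingale of variance $O(\rho)$ and a remainder of mean size $O(h+\rho)$. After averaging, the martingale contributes only through Taylor remainders. Section~\ref{sec:existence} shows that the scheme has solutions. Section~\ref{sec:monotonicity} proves that the demand is Lipschitz and strongly monotone in the price, and deduces the two theorems. The lower bounds are in Section~\ref{sec:examples}.

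\section{Background}\label{sec:background}

This section fixes the notion of solution and collects the facts from optimal control that we need. The hypotheses of Section~\ref{sec:assumptions} are in force. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and the norm of $L^2=L^2(0,T;\R^d)$. A function $f$ is $K$-semiconcave if $f-\frac K2|\cdot|^2$ is concave. It then has at each $x$ a supergradient $\pi$, which satisfies $f(x+z)\le f(x)+\pi\cdot z+\frac K2|z|^2$ for all $z$.

Fix a price $\varpi\in L^2$. An agent who holds $x$ at time $t$ and trades at rate $\alpha\in L^2$ follows the path $X(s)=x+\int_t^s\alpha$ and pays
\[
J^\varpi(x,t,\alpha)=\int_t^T\big(l_0(\alpha)+\varpi\cdot\alpha+V(X)\big)\,ds+\bar u(X(T)).
\]
The value function is $u^\varpi(x,t)=\min_\alpha J^\varpi(x,t,\alpha)$; the minimum exists by the direct method. We set
\[
H_0(p)=\sup_{\alpha\in\R^d}\{-p\cdot\alpha-l_0(\alpha)\},\qquad a=-DH_0,
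\]
so that $\alpha=a(p)$ if and only if $Dl_0(\alpha)=-p$. With $K_0$ as in Assumption~\ref{hyp:V}, let
\[
L=\Lip(\bar u)+T\Lip(V),\qquad K=(1+T)K_0 .
\]
Each $J^\varpi(\cdot,t,\alpha)$ is $L$-Lipschitz and $K$-semiconcave, and hence so is $u^\varpi(\cdot,t)$.

Let $\alpha$ be optimal at $(x,0)$, with path $X$. Put $P(t)=\pi+\int_t^TDV(X)\,ds$, where $\pi$ is a supergradient of $\bar u$ at $X(T)$. Then $|P|\le L$ and, for $\eta\in L^2$,
\[
J^\varpi(x,0,\alpha+\eta)\le u^\varpi(x,0)+\langle Dl_0(\alpha)+\varpi+P,\eta\rangle+C\|\eta\|_2^2 .
\]
By minimality, the linear term vanishes. Therefore
\begin{equation}\label{eq:quad}
J^\varpi(x,0,\alpha+\eta)\le u^\varpi(x,0)+C\|\eta\|_2^2,
\end{equation}
and $(X,P)$ solves the Hamiltonian system
\begin{equation}\label{eq:ham}
\dot X=a(\varpi+P),\qquad\dot P=-DV(X).
\end{equation}
The same argument applies at any initial time, so optimal controls are bounded by $C(1+\|\varpi\|_\infty)$. Using $\alpha$ at the point $x+z$ and the price $\varpi+\eta$ gives
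\begin{equation}\label{eq:joint}
u^{\varpi+\eta}(x+z,0)\le u^\varpi(x,0)+P(0)\cdot z+\langle\alpha,\eta\rangle+\tfrac K2|z|^2 .
\end{equation}
Thus $P(0)=Du^\varpi(x,0)$ wherever this gradient exists. Let $\Phi^\varpi_t$ be the flow of \eqref{eq:ham} from time $0$. For almost every $x$, the optimal path is unique and is the first component of
\[
Z^\varpi(t,x)=(X^\varpi(t,x),P^\varpi(t,x))=\Phi_t^\varpi\big(x,Du^\varpi(x,0)\big).
\]

The distribution of the agents is $m^\varpi(t)=X^\varpi(t,\cdot)\#\bar m$, and the excess demand is
\[
g[\varpi](t)=\int_{\R^d}a\big(\varpi(t)+P^\varpi(t,x)\big)\,\bar m(x)\,dx-Q(t).
\]
As in \cite{WFN}, we call $(u^\varpi,m^\varpi,\varpi)$ a \emph{solution of Problem~\ref{pro1}} if $g[\varpi]=0$. Lemma~\ref{lem:wellposed} shows that there is exactly one, and that its price is Lipschitz.

This solution satisfies \eqref{eq:MFG} in the usual sense. Indeed, for $0<t<T$, the vector $P(t)$ is a supergradient of $u^\varpi(\cdot,t)$ at $X(t)$. Dynamic programming with the controls $\alpha+z/t$ on $(0,t)$ shows that a paraboloid touches $u^\varpi(\cdot,t)$ from below at that point. Hence $Du^\varpi(X(t),t)=P(t)$. It follows that $m^\varpi$ solves the continuity equation in distributions and that the balance condition holds, while the value function $u^\varpi$ is the viscosity solution of the first equation. In the setting of \cite{AG}, our solution is therefore the one obtained in \cite{GS}.

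Finally, we rewrite the balance condition as a fixed point equation. For a probability measure $\nu$ on $[-L,L]^d$, let $B_\nu(w)=\int a(w+p)\,d\nu(p)$. By Assumption~\ref{hyp:H},
\begin{equation}\label{eq:B}
(B_\nu(w)-B_\nu(w'))\cdot(w'-w)\geq\theta|w-w'|^2,\qquad|B_\nu(w)-B_\nu(w')|\le\kappa^{-1}|w-w'| .
\end{equation}
Since $-B_\nu$ is the gradient of a uniformly convex function, $B_\nu$ is a bijection of $\R^d$. Moreover,
\begin{gather}
|B_\nu^{-1}(y)-B_{\nu'}^{-1}(y')|\le\theta^{-1}\big(|y-y'|+\|B_\nu-B_{\nu'}\|_\infty\big),\label{eq:Binv}\\
|B_\nu^{-1}(Q(t))|\le R_0:=\theta^{-1}\big(\|Q\|_\infty+|a(0)|+\sqrt d\,L/\kappa\big).\label{eq:R0}
\end{gather}
Define $\cT\varpi(t)=B_{\nu(t)}^{-1}(Q(t))$, where $\nu(t)=P^\varpi(t,\cdot)\#\bar m$. Then
\begin{equation}\label{eq:gT}
g[\varpi](t)=B_{\nu(t)}(\varpi(t))-B_{\nu(t)}(\cT\varpi(t)),
\end{equation}
so $g[\varpi]=0$ if and only if $\cT\varpi=\varpi$.

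\section{Main assumptions}\label{sec:assumptions}

The following four hypotheses hold in the whole paper.

\begin{hyp}\label{hyp:H}
The trading cost $l_0\in C^2(\R^d)$ satisfies $\kappa\,\mathrm{Id}\le D^2l_0\le\theta^{-1}\mathrm{Id}$ for some $\kappa,\theta>0$, and $D^2H_0$ is Lipschitz.
\end{hyp}

By duality, $\theta\,\mathrm{Id}\le D^2H_0\le\kappa^{-1}\mathrm{Id}$.

\begin{hyp}\label{hyp:V}
There are $K_0\geq1$ and $\gamma\in[0,1]$ such that $\bar u$ is $K_0$-Lipschitz and $K_0$-semiconcave, and $V\in C^2(\R^d)$ satisfies
\[
|DV|\le K_0,\qquad|D^2V|\le K_0,\qquad|D^2V(x)-D^2V(y)|\le2K_0|x-y|^\gamma .
\]
\end{hyp}

For $\gamma=0$, the last inequality follows from the one before it.

\begin{hyp}\label{hyp:Q}
The supply $Q$ is Lipschitz.
\end{hyp}

\begin{hyp}\label{hyp:m}
The probability density $\bar m$ has compact support and bounded variation.
\end{hyp}

We speak of the \emph{convex case} when $V$ and $\bar u$ are also convex. The hypotheses of \cite{AG} imply ours, in the convex case, with $d=1$ and $\gamma=0$.

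The letters $C$ and $c$ denote positive constants. They depend only on $d$, $T$, $|a(0)|$, $\|Q\|_\infty$, the bounds in Assumptions~\ref{hyp:H}--\ref{hyp:m}, and the constant $C_0$ in \eqref{eq:M0}, unless we indicate otherwise. They never depend on $h$ or $\rho$.

For a $C^1$ map $G$ between Euclidean spaces, put
\[
[G]_\gamma=\|DG\|_\infty+\sup_{z\neq z'}\frac{|DG(z)-DG(z')|}{|z-z'|^\gamma}.
\]
With $\psi(s)=\min\{s,s^{1+\gamma}\}$, we have
\begin{equation}\label{eq:taylor}
|G(z+w)-G(z)-DG(z)w|\le2[G]_\gamma\,\psi(|w|).
\end{equation}
For compactly supported probability measures, let $\mathbf d_\gamma(\mu,\nu)=\sup\{\int\phi\,d(\mu-\nu):[\phi]_\gamma\le1\}$. Kantorovich duality gives $\mathbf d_\gamma\le\mathcal W_1\le3\,\mathbf d_0$.

\section{Discretization}\label{sec:discretization}

We now recall the scheme of \cite{AG}, written in dimension $d$. Let $h=T/N$, $t_k=kh$, and $\cG=\rho\mathbb Z^d$. We assume only that $h+\rho\le1/2$, which gives $\delta\le1$. We write
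\[
\varepsilon=\frac{\rho^2}{h+\rho}\le\rho .
\]
We use the Kuhn triangulation, which cuts each cube $x+[0,\rho]^d$, $x\in\cG$, into the $d!$ simplices obtained by ordering the coordinates of $y-x$. Let $\beta_x$ be the $\mathbb P_1$ basis functions, and let $I[f]=\sum_{x\in\cG}f(x)\beta_x$. For $d=1$, this is the interpolation used in \cite{AG}. We need the following properties.
\begin{itemize}
\item The weights $\beta_x(y)$ are nonnegative, $\sum_x\beta_x(y)=1$, and $\sum_x\beta_x(y)x=y$.
\item If $\beta_x(y)>0$, then $y\in x+(-\rho,\rho)^d$. Also, $\beta_{x+z}(y+z)=\beta_x(y)$ for $z\in\cG$.
\item On each simplex, $\partial_jI[f]=(f(x+\rho e_j)-f(x))/\rho$, where $x$ and $x+\rho e_j$ are two of its vertices. In particular, $\Lip(\beta_x)\le\sqrt d/\rho$.
\end{itemize}
We denote by $D_\rho f(x)$ the vector with components $(f(x+\rho e_j)-f(x))/\rho$. A \emph{discrete price} $(\varpi_k)_{k<N}$ is identified with the step function equal to $\varpi_k$ on $[t_k,t_{k+1})$.

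\subsection{Hamilton-Jacobi equation}
Let $\cL_k(x,\alpha)=l_0(\alpha)+\varpi_k\cdot\alpha+V(x)$. The discrete value function is defined on $\cG$ by
\begin{equation}\label{eq:HJ}
U_k(x)=\min_{\alpha\in\R^d}\big\{I[U_{k+1}](x+h\alpha)+h\cL_k(x,\alpha)\big\},\qquad U_N=\bar u .
\end{equation}
Let $\Lambda_k(x)$ be the set of minimizers. As in \cite[Section 6]{AG}, a \emph{relaxed control} is a family $\mu$ of probability measures $\mu_{x,k}$ on $\Lambda_k(x)$. Choosing one minimizer at each node is a special case.

\subsection{Continuity equation}
Let $E_x=x+[-\rho/2,\rho/2)^d$. The initial masses $M_0$ form a probability measure on $\cG$. Writing $\bar m_\rho$ for the function equal to $\rho^{-d}M_0(x)$ on $E_x$, we require that
\begin{equation}\label{eq:M0}
\|\bar m_\rho-\bar m\|_{L^1}\le C_0\rho,\qquad M_0(x)=0\ \text{ for }|x|>C_0 .
\end{equation}
By the Poincar\'e inequality, $M_0(x)=\int_{E_x}\bar m$ is admissible. If $\bar m$ is $C^1$ and $\rho$ is small, so are the nodal values used in \cite{AG}, normalized to mass one. The masses evolve by
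\begin{equation}\label{eq:FP}
M_{k+1}(x')=\sum_{x\in\cG}M_k(x)\int\beta_{x'}(x+h\alpha)\,d\mu_{x,k}(\alpha).
\end{equation}

These equations describe a controlled chain on $\cG$. At the node $X_k$, a control $A_k$ is chosen. Given the past, the next node $X_{k+1}$ equals $x'$ with probability $\beta_{x'}(Y_k)$, where $Y_k=X_k+hA_k$. Let $\xi_{k+1}=X_{k+1}-Y_k$, and let $\E_k$ be the conditional expectation given $X_0,A_0,\dots,X_k,A_k$. If the controls are bounded and $X_0=x$, iterating \eqref{eq:HJ} gives
\begin{equation}\label{eq:verif}
U_0(x)\le\E\Big[h\sum_{k<N}\cL_k(X_k,A_k)+\bar u(X_N)\Big].
\end{equation}
The \emph{optimal chain} draws $A_k$ from $\mu_{X_k,k}$ and gives equality in \eqref{eq:verif}. If it starts with law $M_0$, then $X_k$ has law $M_k$.

\subsection{Balance condition}
We call $(U,M,\varpi)$ a \emph{solution of the scheme} if, for some relaxed control, \eqref{eq:HJ} and \eqref{eq:FP} hold and
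\begin{equation}\label{eq:balance}
\sum_{x\in\cG}M_k(x)\int\alpha\,d\mu_{x,k}(\alpha)=Q(t_k),\qquad k<N .
\end{equation}
For any discrete price and any relaxed control, the \emph{updated price} $\varpi^+$ is defined by
\begin{equation}\label{eq:update}
\sum_{x\in\cG}M_k(x)\int a\big(\varpi_k^+-\varpi_k-Dl_0(\alpha)\big)\,d\mu_{x,k}(\alpha)=Q(t_k).
\end{equation}
This is the rule \cite[(4.10)]{AG}. For the optimal chain with initial law $M_0$, put
\[
p_k=-Dl_0(A_k)-\varpi_k,\qquad\text{so that}\qquad A_k=a(\varpi_k+p_k).
\]
Then \eqref{eq:update} reads $\E\,a(\varpi_k^++p_k)=Q(t_k)$. Lemma~\ref{lem:basic} shows that $p_k\in[-L,L]^d$. Hence $\varpi^+$ is well defined, $\|\varpi^+\|_\infty\le R_0$ by \eqref{eq:R0}, and \eqref{eq:balance} is equivalent to $\varpi^+=\varpi$.

\subsection{Algorithm}\label{sec:algorithm}
\begin{enumerate}
\item[0)] Choose a discrete price $\varpi^0$, a parameter $\tau\in(0,1]$, and a tolerance. Set $q=0$.
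\item[1)] Solve \eqref{eq:HJ} at the price $\varpi^q$ to get $U^q$, and choose any minimizers.
\item[2)] Compute $M^q$ from \eqref{eq:FP}.
\item[3)] Compute $(\varpi^q)^+$ from \eqref{eq:update}, and set $\varpi^{q+1}=(1-\tau)\varpi^q+\tau(\varpi^q)^+$.
\item[4)] Stop if $\|(\varpi^q)^+-\varpi^q\|_\infty$ is below the tolerance. Otherwise, increase $q$ and return to 1).
\end{enumerate}
The algorithm of \cite{AG} is the case $\tau=1$.

\section{Some properties and estimates}\label{sec:estimates}

In this section, $\varpi$ is any discrete price with $\|\varpi\|_\infty\le R$, and constants may depend on $R$. The balance condition is not imposed. Lemma~\ref{lem:basic} gives the basic bounds, and Lemma~\ref{lem:value} estimates the error in the value function. Lemmas~\ref{lem:second} and~\ref{lem:char} describe the discrete gradient along the optimal chain. Lemma~\ref{lem:BV} concerns general semiconcave functions.

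\begin{lemma}\label{lem:basic}
The scheme has the following properties.
\begin{enumerate}
\item[i.] The sets $\Lambda_k(x)$ are nonempty and $U_k$ is $L$-Lipschitz on $\cG$. For each $x\in\cG$, there is $\pi_k(x)$ with $|\pi_k(x)|\le L$ and
\[
U_k(x+z)\le U_k(x)+\pi_k(x)\cdot z+\tfrac K2|z|^2\qquad\text{for all }z\in\cG .
\]
\item[ii.] Let $\alpha\in\Lambda_k(x)$ and $p=-Dl_0(\alpha)-\varpi_k$. For every $v\in\R^d$, the one-sided derivative of $I[U_{k+1}]$ at $x+h\alpha$ in the direction $v$ is at least $p\cdot v$. In particular, $p\in[-L,L]^d$ and $|\alpha|\le C$.
\item[iii.] Every chain with $|A_k|\le C$ satisfies $\E_k\xi_{k+1}=0$, $|\xi_{k+1}|\le\sqrt d\,\rho$, and $\E_k|\xi_{k+1}|^2\le Ch\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
i. We use backward induction, taking for $\pi_N(x)$ a supergradient of $\bar u$. The minimum in \eqref{eq:HJ} exists because $I[U_{k+1}]$ is Lipschitz and $l_0$ is superlinear. Let $\alpha\in\Lambda_k(x)$ and $y=x+h\alpha$. Using $\alpha$ at the node $x+z$ gives
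\[
U_k(x+z)-U_k(x)\le h\big(V(x+z)-V(x)\big)+\sum_{x'}\beta_{x'}(y)\big(U_{k+1}(x'+z)-U_{k+1}(x')\big).
\]
Set $\pi_k(x)=hDV(x)+I[\pi_{k+1}](y)$. At each step, the Lipschitz constant and the bound on $\pi_k$ grow by at most $h\Lip(V)$, and the semiconcavity constant grows by at most $hK_0$.

ii. The first claim is the first-order condition in \eqref{eq:HJ}. Taking $v=\pm e_j$ gives $p\in[-L,L]^d$, and then $\alpha=a(\varpi_k+p)$ is bounded.

iii. The first two claims are properties of the weights. Separating the event $X_{k+1}=X_k$, we get
\[
\E_k|\xi_{k+1}|\le h|A_k|+\sqrt d\,\rho\,\big(1-\beta_{X_k}(Y_k)\big)\le(1+d)h|A_k| .
\]
Hence $\E_k|\xi_{k+1}|^2\le C\rho\min\{h,\rho\}\le Ch\varepsilon$.
\end{proof}

The logarithm in the next estimate is the analogue of the one in \cite{CD,CG}. Without convexity, we remove the noise from the optimal chain by spreading each increment $\xi_n$ over the preceding time interval. The resulting path anticipates the noise. This is allowed because we compare it with a deterministic problem, path by path.

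\begin{lemma}\label{lem:value}
For all $x\in\cG$ and $0\le k\le N$, we have $|U_k(x)-u^\varpi(x,t_k)|\le C\delta$.
\end{lemma}

\begin{proof}
We treat $k=0$; the other cases are the same on a shorter horizon.

\emph{Upper bound.} Let $\alpha$ be optimal for $u^\varpi(x,0)$, with path $X$. Run the chain from $x$ with the deterministic controls $A_k=h^{-1}\int_{t_k}^{t_{k+1}}\alpha$. Then $X_k-X(t_k)=\sum_{n\le k}\xi_n$ has mean zero and second moment at most $C\varepsilon$. By semiconcavity, $\E V(X_k)\le V(X(t_k))+C\varepsilon$, and likewise for $\bar u$. Now use \eqref{eq:verif}, Jensen's inequality for $l_0$, and the Lipschitz continuity of $V(X(\cdot))$. This gives $U_0(x)\le u^\varpi(x,0)+C(h+\varepsilon)$.

\emph{Lower bound.} Let $y_0,\dots,y_N\in\R^d$ and $b_k=(y_{k+1}-y_k)/h$. The polygonal path through these points gives
\begin{equation}\label{eq:polygon}
u^\varpi(y_0,0)\le h\sum_{k<N}\cL_k(y_k,b_k)+\bar u(y_N)+Ch^2\sum_{k<N}|b_k| .
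\end{equation}
Consider the optimal chain from $x$. In the convex case, take $y_k=\E X_k$, so that $b_k=\E A_k$. Jensen's inequality gives $u^\varpi(x,0)\le U_0(x)+Ch$.

In general, set
\[
s_k=t_k+h+\rho,\qquad W_k=\sum_{n=k+1}^N\frac{\xi_n}{s_n},\qquad y_k=X_k+s_kW_k .
\]
Since $s_{k+1}W_{k+1}=s_{k+1}W_k-\xi_{k+1}$, we have $b_k=A_k+W_k$. Also, $y_N=X_N$ and
\[
\E_kW_k=0,\qquad\E|W_k|^2\le C\varepsilon\sum_{n>k}\frac h{s_n^2}\le\frac{C\varepsilon}{s_k}\le C .
\]
Expand $\cL_k$ at $(X_k,A_k)$. The first-order terms have mean zero, so
\[
\E\cL_k(y_k,b_k)\le\E\cL_k(X_k,A_k)+C\varepsilon/s_k .
\]
Moreover, $\E|y_0-x|\le Cs_0$ and $\sum_{k<N}h/s_k\le C|\log(h+\rho)|$. Taking expectations in \eqref{eq:polygon} and using that $u^\varpi(\cdot,0)$ is Lipschitz, we obtain
\[
u^\varpi(x,0)\le U_0(x)+C\big(h+\rho+\varepsilon|\log(h+\rho)|\big).\qedhere
\]
\end{proof}

From now on, unless stated otherwise, $(X_k,A_k)$ is the optimal chain with initial law $M_0$. Let $\cN=\{-\rho,0,\rho\}^d$ and $D_z^2f(x)=f(x+z)+f(x-z)-2f(x)$. For $z\in\cN$, define
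\begin{gather*}
w_k^z(x)=U_k(x+z)-U_k(x),\qquad\sigma_k(x)=\rho+\frac1\rho\sum_{z'\in\cN}|D^2_{z'}U_k(x)|,\\
\Gamma_k^z=w_{k+1}^z(X_{k+1})-w_k^z(X_k)+h\big(V(X_k+z)-V(X_k)\big).
\end{gather*}
Note that $\sigma_k\le C$. Applying Lemma~\ref{lem:basic}.i to $z$ and to $-z$ gives
\begin{equation}\label{eq:local}
|w_k^z(x)-\pi_k(x)\cdot z|\le C\rho\,\sigma_k(x)\quad(z\in\cN),\qquad|D_\rho U_k(x)-\pi_k(x)|\le C\sigma_k(x).
\end{equation}

The next lemma is the key estimate. It plays the role of the bound on $\iint|D^2u|^2\,dm\,dt$ for viscous equations; see \cite{Ev,GS}. The scheme cannot be differentiated twice, so we perturb its interpolation weights instead.

\begin{lemma}\label{lem:second}
For $z\in\cN$ and $k<N$,
\begin{equation}\label{eq:selfbound}
\E_k(\Gamma_k^z)^2\le C\rho\,\E_k\Gamma_k^z .
\end{equation}
In particular, $\E_k\Gamma_k^z\geq0$. Moreover,
\begin{equation}\label{eq:sums}
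\sum_{k<N}\E\Gamma_k^z\le C\rho^2,\qquad\max_{k\le N}\E\sigma_k(X_k)\le C\rho .
\end{equation}
\end{lemma}

\begin{proof}
Condition on the past, and write $x=X_k$ and $y=Y_k$. Then $\Gamma_k^z=f(X_{k+1})$, where
\[
f(x')=w_{k+1}^z(x')-w_k^z(x)+h\big(V(x+z)-V(x)\big),\qquad|f|\le C\rho .
\]
Let $\bar f=I[f](y)$ and $v$ be the conditional mean and variance of $\Gamma_k^z$. The function
\[
\Psi(y')=I[U_{k+1}](y')+h\cL_k\big(x,(y'-x)/h\big)
\]
attains its minimum $U_k(x)$ at $y$. Using the control $(y'-x)/h$ at the node $x+z$, we find
\begin{equation}\label{eq:compete}
0\le\Psi(y')-\Psi(y)+I[f](y')\qquad\text{for all }y'\in\R^d .
\end{equation}

Let $S$ be the face of the triangulation spanned by the nodes $x'$ with $\beta_{x'}(y)>0$. The point $y$ lies in the relative interior of $S$, and $I[U_{k+1}]$ is affine on $S$. Thus the derivative of $\Psi$ along $S$ vanishes at $y$, and
\[
\Psi(y')-\Psi(y)\le\frac{|y'-y|^2}{2\theta h}\qquad\text{for }y'\in S .
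\]
For a small constant $s>0$, the numbers
\[
\beta_{x'}(y)\Big(1-\frac s\rho\big(f(x')-\bar f\big)\Big)
\]
are nonnegative and sum to one. They are the barycentric coordinates of a point $y'\in S$, for which
\[
I[f](y')=\bar f-\frac{sv}\rho,\qquad y'-y=-\frac s\rho\,\E_k\big[(\Gamma_k^z-\bar f)\,\xi_{k+1}\big].
\]
By the Cauchy-Schwarz inequality and Lemma~\ref{lem:basic}.iii, $|y'-y|^2\le Cs^2vh/\rho$. Hence \eqref{eq:compete} gives $(s-Cs^2)v\le\rho\bar f$. Fixing $s$ small, we get $0\le v\le C\rho\bar f$. Since also $\bar f^2\le C\rho\bar f$, this proves \eqref{eq:selfbound}.

Next, add the increments for $z$ and $-z$ and sum over $k<n$:
\begin{multline*}
\sum_{k<n}\E\big(\Gamma_k^z+\Gamma_k^{-z}\big)+\E\big[K|z|^2-D_z^2U_n(X_n)\big]\\
=K|z|^2-\E D_z^2U_0(X_0)+h\sum_{k<n}\E D_z^2V(X_k).
\end{multline*}
Summation by parts, \eqref{eq:M0}, and Assumption~\ref{hyp:m} give
\[
|\E D_z^2U_0(X_0)|=\Big|\sum_x\big(M_0(x)-M_0(x+z)\big)w_0^z(x)\Big|\le C\rho\,\|\bar m_\rho(\cdot+z)-\bar m_\rho\|_{L^1}\le C\rho^2 .
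\]
So the right-hand side of the identity is at most $C\rho^2$. On the left, $\E\Gamma_k^{\pm z}\geq0$, and $K|z|^2-D_z^2U_n\geq0$ pointwise by Lemma~\ref{lem:basic}.i. Both bounds in \eqref{eq:sums} follow.
\end{proof}

We can now compare the chain with \eqref{eq:ham}. Put
\[
P_k=D_\rho U_k(X_k),\qquad Z_k=(X_k,P_k),\qquad F_k(x,p)=\big(a(\varpi_k+p),-DV(x)\big).
\]

\begin{lemma}\label{lem:char}
For every $k<N$, we have $\E|p_k-P_{k+1}|\le C\rho$. Moreover,
\[
Z_{k+1}=Z_k+hF_k(Z_k)+\zeta_{k+1}+r_k,
\]
where the $\zeta_{k+1}$ are martingale differences and
\[
\sum_{k<N}\E|\zeta_{k+1}|^2\le C\rho,\qquad\sum_{k<N}\E|r_k|\le C(h+\rho).
\]
\end{lemma}

\begin{proof}
Let $x=X_{k+1}$. Almost surely, $Y_k$ lies in the open cube $x+(-\rho,\rho)^d$. By \eqref{eq:local}, the gradient of $I[U_{k+1}]$ on each simplex of this cube is within $C\sigma_{k+1}(x)$ of $\pi_{k+1}(x)$. Lemma~\ref{lem:basic}.ii then gives $|p_k-\pi_{k+1}(x)|\le C\sigma_{k+1}(x)$. Thus $|p_k-P_{k+1}|\le C\sigma_{k+1}(X_{k+1})$, and the first claim follows from \eqref{eq:sums}.

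Let $\Gamma_k=P_{k+1}-P_k+hD_\rho V(X_k)$. Its components are $\Gamma_k^{\rho e_j}/\rho$, so Lemma~\ref{lem:second} gives
\[
\sum_{k<N}\E|\E_k\Gamma_k|\le C\rho,\qquad\sum_{k<N}\E|\Gamma_k|^2\le C\rho .
\]
The decomposition holds with $\zeta_{k+1}=(\xi_{k+1},\Gamma_k-\E_k\Gamma_k)$ and
\[
r_k=\Big(h\,a(\varpi_k+p_k)-h\,a(\varpi_k+P_k),\ \E_k\Gamma_k+h(DV-D_\rho V)(X_k)\Big).
\]
The bound on $\zeta$ follows from the above and Lemma~\ref{lem:basic}.iii. For $r_k$, use $|DV-D_\rho V|\le C\rho$ together with
\[
|p_k-P_k|\le|p_k-P_{k+1}|+|\Gamma_k|+Ch,\qquad h\sum_{k<N}\E|\Gamma_k|\le C\sqrt{h\rho}\le C(h+\rho).\qedhere
\]
\end{proof}

The last lemma rests on the fact that the Hessian of a semiconcave function is a locally finite measure, as in the $L^1$ theory of \cite{LT}.

\begin{lemma}\label{lem:BV}
Let $f_0,f_1:\R^d\to\R$ be $K'$-Lipschitz and $K'$-semiconcave. The following hold with constants that may depend on $K'$.
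\begin{enumerate}
\item[i.] $\int|Df_0(x+z)-Df_0(x)|\,\bar m(x)\,dx\le C|z|$ for all $z\in\R^d$.
\item[ii.] If $\|f_1-f_0\|_\infty\le K'\delta$ and $G\in C^1(\R^{2d})$, then
\[
\Big|\int\big(G(x,Df_1)-G(x,Df_0)\big)\,\bar m\,dx\Big|\le C[G]_\gamma\,\delta_\gamma .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By mollification and dominated convergence, we may assume that $f_0$ and $f_1$ are smooth. Assumption~\ref{hyp:m} gives $|\int\bar m\diver b\,dx|\le C\|b\|_\infty$ for smooth vector fields $b$. If $f$ is smooth, $K'$-Lipschitz, and $K'$-semiconcave, then $|D^2f|\le(d+1)K'-\Delta f$ in the operator norm. Hence
\begin{equation}\label{eq:hess}
\int|D^2f|\,\bar m\,dx\le C .
\end{equation}
Applying this to the translates $f_0(\cdot+sz)$, $0\le s\le1$, proves i.

For ii, assume $[G]_\gamma=1$. Let $G_r$ be the mollification of $G$ by an even kernel at scale $r=\sqrt\delta\le1$. Then
\[
\|G-G_r\|_\infty\le Cr^{1+\gamma},\qquad\|DG_r\|_\infty\le1,\qquad\|D^2G_r\|_\infty\le Cr^{\gamma-1}.
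\]
Put $\varphi=f_1-f_0$, $f_s=f_0+s\varphi$, and $b_s(x)=D_pG_r(x,Df_s(x))$. We have
\[
\frac d{ds}\int G_r(x,Df_s)\,\bar m\,dx=\int\bar m\diver(\varphi b_s)\,dx-\int\bar m\,\varphi\diver b_s\,dx .
\]
Since $|\diver b_s|\le Cr^{\gamma-1}(1+|D^2f_s|)$, estimate \eqref{eq:hess} bounds the modulus of the right-hand side by $C\delta r^{\gamma-1}$. Integrate over $s\in[0,1]$ and note that $r^{1+\gamma}=\delta r^{\gamma-1}=\delta_\gamma$.
\end{proof}

\section{Existence of solutions}\label{sec:existence}

For $d=1$, solutions of the scheme are constructed in \cite[Section 6]{AG}. We adapt that fixed point argument. We use the Kakutani-Fan-Glicksberg theorem \cite{Gl}: a set-valued map from a nonempty compact convex subset of a Hausdorff locally convex space to itself, with closed graph and nonempty convex values, has a fixed point.

\begin{proposition}\label{prop:existence}
The scheme has a solution, and every solution satisfies $\|\varpi\|_\infty\le R_0$.
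\end{proposition}

\begin{proof}
The bound holds because $\varpi=\varpi^+$. For existence, let $\cG_0$ be the finite set of nodes that can be reached from the support of $M_0$ in at most $N$ steps with controls $a(w+p)$, where $|w|\le R_0$ and $p\in[-L,L]^d$. Consider the compact convex set
\[
\mathcal K=\{\varpi\in(\R^d)^N:\|\varpi\|_\infty\le R_0\}\times\mathcal P\big(\cG_0\times[-L,L]^d\big)^N,
\]
with the weak topology on measures. Assign to $(\varpi,\nu)\in\mathcal K$ the set of all $(\tilde\varpi,\tilde\nu)\in\mathcal K$ such that:
\begin{enumerate}
\item[(a)] $\int a(\tilde\varpi_k+p)\,d\nu_k(x,p)=Q(t_k)$ for $k<N$;
\item[(b)] $a(\varpi_k+p)\in\Lambda_k(x)$ for $\tilde\nu_k$-almost every $(x,p)$, where $\Lambda_k$ is computed at the price $\varpi$;
\item[(c)] the first marginal of $\tilde\nu_0$ is $M_0$ and, for $k<N-1$, that of $\tilde\nu_{k+1}$ gives each node $x'$ the mass $\int\beta_{x'}(x+ha(\varpi_k+p))\,d\tilde\nu_k(x,p)$.
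\end{enumerate}
Condition (a) determines $\tilde\varpi$, which obeys the required bound by \eqref{eq:R0}. Conditions (b) and (c) are affine in $\tilde\nu$, and the laws of $(X_k,p_k)$ for an optimal chain satisfy them. So the values of the map are nonempty and convex.

By backward induction, $U_k(x)$ is continuous in $\varpi$. Condition (b) says that
\[
I[U_{k+1}](x+h\alpha)+h\cL_k(x,\alpha)-U_k(x),\qquad\alpha=a(\varpi_k+p),
\]
which is nonnegative and continuous in $(\varpi,x,p)$, has zero integral against $\tilde\nu_k$. Hence all three conditions pass to limits, and the graph is closed.

At a fixed point, let $\mu_{x,k}$ be the conditional law of $a(\varpi_k+p)$ given $x$ under $\nu_k$. At nodes of zero mass, choose any minimizer. Then \eqref{eq:HJ}, \eqref{eq:FP}, and \eqref{eq:balance} hold.
\end{proof}

\section{Monotonicity}\label{sec:monotonicity}

The convergence proof in \cite{AG} uses the monotonicity of the full system \eqref{eq:MFG}. We eliminate $u$ and $m$ and show that the remaining operator, $-g$, is Lipschitz and strongly monotone on $L^2$. We then combine this with the estimates of Section~\ref{sec:estimates}.

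\subsection{The demand map}
Without convexity, the optimal path of a given agent can jump when the price changes. On average over the population, however, the dependence is Lipschitz.

\begin{lemma}\label{lem:lip}
For all $\varpi,\eta\in L^2$,
\[
\int\sup_{0\le t\le T}|Z^{\varpi+\eta}(t,x)-Z^\varpi(t,x)|\,\bar m(x)\,dx\le C\|\eta\|_2 .
\]
Consequently,
\begin{equation}\label{eq:lip}
\|g[\varpi+\eta]-g[\varpi]\|_2+\|\cT(\varpi+\eta)-\cT\varpi\|_\infty+\sup_t\mathcal W_1\big(m^{\varpi+\eta}(t),m^\varpi(t)\big)\le C\|\eta\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
Assume $s=\|\eta\|_2>0$, and write $p=Du^\varpi(\cdot,0)$ and $\tilde p=Du^{\varpi+\eta}(\cdot,0)$. Fix $z\in\R^d$. For almost every $x$, let $\alpha$ be the optimal control from $x$ at the price $\varpi$, and let $\tilde\alpha$ be the optimal control from $x+z$ at the price $\varpi+\eta$. Gronwall's inequality for \eqref{eq:ham} gives
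\begin{equation}\label{eq:gron}
\sup_t|Z^{\varpi+\eta}(t,x+z)-Z^\varpi(t,x)|+\|\tilde\alpha-\alpha\|_2\le C_1\big(|z|+|\tilde p(x+z)-p(x)|+s\big).
\end{equation}
Add \eqref{eq:joint} to the same inequality with the two problems exchanged:
\[
(\tilde p(x+z)-p(x))\cdot z\le K|z|^2+\langle\alpha-\tilde\alpha,\eta\rangle\le K|z|^2+C_1s\big(|z|+|\tilde p(x+z)-p(x)|+s\big).
\]
We use this for the $2d$ vectors $z=\pm2\sqrt d\,C_1s\,e_j$. Let $\omega(x)$ be the maximum of $|\tilde p(x+z)-\tilde p(x)|$ over them, and let $b=\tilde p(x)-p(x)$. Dividing by $|z|$, we get
\[
|b_j|\le\frac{|b|}{2\sqrt d}+C\big(s+\omega(x)\big),\qquad j=1,\dots,d .
\]
Therefore $|b|\le C(s+\omega(x))$. By Lemma~\ref{lem:BV}.i, $\int\omega\,\bar m\le Cs$. The first claim now follows from \eqref{eq:gron} with $z=0$. Estimate \eqref{eq:lip} follows from it, the Lipschitz continuity of $a$, and \eqref{eq:Binv}.
\end{proof}

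Next, consider the dual functional
\[
\cJ(\varpi)=\int u^\varpi(x,0)\,\bar m(x)\,dx-\langle\varpi,Q\rangle .
\]
For $d=1$ and quadratic $l_0$, it is shown in \cite{WFN} that $\cJ$ is concave, has gradient $g$, and attains its maximum. We need two-sided quadratic bounds.

\begin{lemma}\label{lem:wellposed}
For all $\varpi,\eta\in L^2$,
\begin{equation}\label{eq:twosided}
-C\|\eta\|_2^2\le\cJ(\varpi+\eta)-\cJ(\varpi)-\langle g[\varpi],\eta\rangle\le-c\|\eta\|_2^2 .
\end{equation}
Problem~\ref{pro1} has a unique solution $(u^*,m^*,\varpi^*)$. The price $\varpi^*$ is Lipschitz and bounded by $R_0$, and every bounded price $\varpi$ satisfies
\begin{equation}\label{eq:apost}
\|\varpi-\varpi^*\|_\infty\le C\|\varpi-\cT\varpi\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
Let $\alpha$ be optimal at $(x,0)$ for the price $\varpi$. Use the control $\alpha-s\eta$ at the price $\varpi+\eta$. By \eqref{eq:quad},
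\[
u^{\varpi+\eta}(x,0)\le u^\varpi(x,0)+\langle\alpha,\eta\rangle-(s-Cs^2)\|\eta\|_2^2 .
\]
Fixing a small $s>0$ and integrating against $\bar m$ gives the upper bound in \eqref{eq:twosided}. Exchanging the two prices, we get $\cJ(\varpi+\eta)-\cJ(\varpi)\geq\langle g[\varpi+\eta],\eta\rangle+c\|\eta\|_2^2$. Together with \eqref{eq:lip}, this gives the lower bound. It also gives the strong monotonicity
\begin{equation}\label{eq:strongmono}
\langle g[\varpi]-g[\varpi+\eta],\eta\rangle\geq2c\|\eta\|_2^2 .
\end{equation}

By \eqref{eq:twosided}, $\cJ$ is continuous and uniformly concave on $L^2$, with gradient $g$. So it has a unique maximizer $\varpi^*$, which is the only zero of $g$. The functions $Q$ and $P^{\varpi^*}(\cdot,x)$ are Lipschitz, uniformly in $x$. By \eqref{eq:Binv} and \eqref{eq:R0}, $\varpi^*=\cT\varpi^*$ is Lipschitz and bounded by $R_0$.

Finally, \eqref{eq:lip}, \eqref{eq:strongmono}, and \eqref{eq:gT} give
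\[
\|\cT\varpi-\varpi^*\|_\infty\le C\|\varpi-\varpi^*\|_2\le C\|g[\varpi]\|_2\le C\|\varpi-\cT\varpi\|_\infty,
\]
and \eqref{eq:apost} follows by the triangle inequality.
\end{proof}

\subsection{Convergence}
We first show that the discrete update is close to $\cT$ in the uniform norm.

\begin{lemma}\label{lem:consistency}
Let $\varpi$ be a discrete price with $\|\varpi\|_\infty\le R$, and take any relaxed control. For $\phi\in C^1(\R^{2d})$ and $0\le n\le N$,
\begin{equation}\label{eq:weak}
\Big|\E\phi(Z_n)-\int\phi\big(Z^\varpi(t_n,x)\big)\,\bar m(x)\,dx\Big|\le C[\phi]_\gamma\,\delta_\gamma .
\end{equation}
Moreover,
\begin{equation}\label{eq:cons}
\|\varpi^+-\cT\varpi\|_\infty\le C\delta_\gamma .
\end{equation}
The constants may depend on $R$.
\end{lemma}

\begin{proof}
Assume $[\phi]_\gamma=1$, and let $G=\phi\circ\Phi^\varpi_{t_n}$. Assumptions~\ref{hyp:H} and~\ref{hyp:V} give $[F_k]_\gamma\le C$. Gronwall's inequality for the linearization of \eqref{eq:ham} then gives $[\Phi_t^\varpi]_\gamma\le C$, and so $[G]_\gamma\le C$.

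\emph{Step 1: the chain and the flow.} Let $\bar Z_k=\Phi^\varpi_{t_k}(Z_0)$, which is a function of $X_0$. The price is constant on each time step, so $\bar Z_{k+1}=\bar Z_k+hF_k(\bar Z_k)+O(h^2)$. By Lemma~\ref{lem:char}, the difference $\Theta_k=Z_k-\bar Z_k$ satisfies
\begin{equation}\label{eq:Theta}
\Theta_j=\sum_{k<j}\Big(h\big(F_k(Z_k)-F_k(\bar Z_k)\big)+\zeta_{k+1}+\tilde r_k\Big),\qquad|\tilde r_k|\le|r_k|+Ch^2 .
\end{equation}
Put $S_1=\max_j|\sum_{k<j}\zeta_{k+1}|$ and $S_2=\sum_k|\tilde r_k|$. Then $\E S_1^2\le C\rho$ by Doob's inequality, and $\E S_2\le C(h+\rho)$. The discrete Gronwall inequality gives $|\Theta_j|\le C\max\{S_1,S_2\}$. Therefore
\begin{equation}\label{eq:psi}
\E\psi(|\Theta_j|)\le C\,\E\big[S_1^{1+\gamma}+S_2\big]\le C\delta_\gamma .
\end{equation}

Now let $\bar\Theta_j=\E[\Theta_j\mid X_0]$. Conditioning \eqref{eq:Theta} on $X_0$ removes the martingale. Since $DF_k(\bar Z_k)$ is a bounded function of $X_0$, \eqref{eq:taylor} gives
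\[
\E|\bar\Theta_j|\le Ch\sum_{k<j}\big(\E|\bar\Theta_k|+\E\psi(|\Theta_k|)\big)+\E S_2 .
\]
By \eqref{eq:psi} and Gronwall's inequality, $\E|\bar\Theta_j|\le C\delta_\gamma$. Expanding $\phi$ at $\bar Z_n$ in the same way, we obtain
\begin{equation}\label{eq:step1}
|\E\phi(Z_n)-\E G(Z_0)|\le\E|\bar\Theta_n|+2\,\E\psi(|\Theta_n|)\le C\delta_\gamma .
\end{equation}

\emph{Step 2: the initial time.} Extend $U_0$ to $\R^d$ by
\[
\widehat U(y)=\inf_{x\in\cG}\Pi_x(y),\qquad\Pi_x(y)=U_0(x)+\pi_0(x)\cdot(y-x)+\tfrac K2|y-x|^2 .
\]
By Lemma~\ref{lem:basic}.i, $\widehat U$ is finite, $K$-semiconcave, and equal to $U_0$ on $\cG$. Fix $x\in\cG$. The function $\widehat U-\Pi_x$ is concave and nonpositive. By \eqref{eq:local}, it is at least $-C\rho\sigma_0(x)$ at the corners of $x+[-\rho,\rho]^d$, and hence on that whole cube. Its gradient is therefore bounded by $C\sigma_0(x)$ on the smaller cube $E_x$. Using \eqref{eq:local} again,
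\begin{equation}\label{eq:ext}
|D\widehat U(y)-D_\rho U_0(x)|\le C\sigma_0(x)\qquad\text{for almost every }y\in E_x .
\end{equation}
In particular, $\Lip(\widehat U)\le C$, and Lemma~\ref{lem:value} gives $\|\widehat U-u^\varpi(\cdot,0)\|_\infty\le C\delta$.

By \eqref{eq:ext} and \eqref{eq:sums},
\[
\Big|\E G(Z_0)-\int G(y,D\widehat U(y))\,\bar m_\rho(y)\,dy\Big|\le C\,\E\sigma_0(X_0)\le C\rho .
\]
The function $G(y,D\widehat U(y))$ has bounded oscillation on a fixed ball that contains the supports of $\bar m_\rho$ and $\bar m$. By \eqref{eq:M0}, replacing $\bar m_\rho$ with $\bar m$ therefore costs at most $C\rho$. By Lemma~\ref{lem:BV}.ii, then replacing $D\widehat U$ with $Du^\varpi(\cdot,0)$ costs at most $C\delta_\gamma$. Together with \eqref{eq:step1}, this proves \eqref{eq:weak}.

\emph{Step 3: the update.} Let $t\in[t_k,t_{k+1})$ and $w\in\R^d$. We have $[a(w+\cdot)]_\gamma\le C$, uniformly in $w$. Lemma~\ref{lem:char}, estimate \eqref{eq:weak}, and the Lipschitz continuity of $P^\varpi$ in time give
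\[
\E\,a(w+p_k)=\E\,a(w+P_{k+1})+O(\rho)=\int a\big(w+P^\varpi(t,x)\big)\,\bar m(x)\,dx+O(\delta_\gamma).
\]
Since $|Q(t)-Q(t_k)|\le Ch$, estimate \eqref{eq:cons} follows from \eqref{eq:Binv}.
\end{proof}

We can now prove the main result. It covers both the solutions of the scheme and the output of the algorithm when the stopping test is met.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{hyp:H}--\ref{hyp:m} and \eqref{eq:M0} hold. Let $h+\rho\le1/2$, let $\delta$ be given by \eqref{eq:delta}, and let $(u^*,m^*,\varpi^*)$ be the solution of Problem~\ref{pro1}. Then every solution $(U,M,\varpi)$ of the scheme satisfies
\begin{equation}\label{eq:main}
\|\varpi-\varpi^*\|_\infty+\sup_{x\in\cG,\,k\le N}|U_k(x)-u^*(x,t_k)|+\max_{k\le N}\mathbf d_\gamma\big(M_k,m^*(t_k)\big)\le C\delta^{(1+\gamma)/2}
\end{equation}
and
\begin{equation}\label{eq:mainW}
\max_{k\le N}\mathcal W_1\big(M_k,m^*(t_k)\big)\le C\delta^{1/2}.
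\end{equation}
More generally, let $\varpi$ be any discrete price with $\|\varpi\|_\infty\le R$, and let $U$, $M$, and $\varpi^+$ be computed with any relaxed control. Then both estimates hold with $C\|\varpi^+-\varpi\|_\infty$ added on the right, and with $C$ depending also on $R$.
\end{theorem}

\begin{proof}
Solutions satisfy $\varpi^+=\varpi$ and $\|\varpi\|_\infty\le R_0$, so it suffices to prove the general statement. By \eqref{eq:apost} and \eqref{eq:cons},
\[
\|\varpi-\varpi^*\|_\infty\le C\|\varpi-\cT\varpi\|_\infty\le C\big(\|\varpi^+-\varpi\|_\infty+\delta_\gamma\big).
\]
The optimal controls for $\varpi$ and $\varpi^*$ are bounded, so $\|u^\varpi-u^*\|_\infty\le C\|\varpi-\varpi^*\|_\infty$. Lemma~\ref{lem:value} then gives the bound for $U$. For test functions of $x$ alone, \eqref{eq:weak} says that $\mathbf d_\gamma(M_k,m^\varpi(t_k))\le C\delta_\gamma$. Together with \eqref{eq:lip}, this gives the bound for $M$. Finally, Assumption~\ref{hyp:V} also holds with $\gamma=0$, and $\mathcal W_1\le3\,\mathbf d_0$. This proves \eqref{eq:mainW}.
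\end{proof}

\subsection{Convergence of the algorithm}
The update increases the dual functional, up to the consistency error \eqref{eq:cons}. This leads to a bound on the total error of the computed quantities.

\begin{theorem}\label{thm:algorithm}
Under the hypotheses of Theorem~\ref{thm:main}, there is $\tau_0\in(0,1]$, independent of $h$ and $\rho$ and equal to $1$ in the convex case, with the following property. Let $0<\tau\le\tau_0$ and $\|\varpi^0\|_\infty\le R$. For any choice of minimizers, the iterates of Section~\ref{sec:algorithm} satisfy
\[
\|\varpi^q-\varpi^*\|_\infty+\|(\varpi^q)^+-\varpi^q\|_\infty\le C\big(\lambda^q+\delta^{(1+\gamma)/2}\big),\qquad q\geq0,
\]
and the errors of $U^q$ and $M^q$ in \eqref{eq:main} obey the same bound. Here $\lambda\in(0,1)$ and $C$ may depend on $\tau$, and $C$ may depend on $R$. Neither depends on $h$, $\rho$, or $q$.
\end{theorem}

\begin{proof}
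\emph{Step 1: ascent.} Let $\varpi\in L^2$ and $\eta=\cT\varpi-\varpi$. We claim that
\begin{equation}\label{eq:ascent}
\cJ(\varpi+\tau\eta)\geq\cJ(\varpi)+\frac{\tau\theta}2\|\eta\|_2^2\qquad\text{for }0<\tau\le\tau_0 .
\end{equation}
By \eqref{eq:gT} and \eqref{eq:B},
\begin{equation}\label{eq:geta}
\langle g[\varpi],\eta\rangle\geq\theta\|\eta\|_2^2,\qquad\|g[\varpi]\|_2\le\kappa^{-1}\|\eta\|_2 .
\end{equation}
So the lower bound in \eqref{eq:twosided} gives \eqref{eq:ascent} for a small constant $\tau_0$.

Now consider the convex case. Then $\bar u$ is differentiable, being convex and semiconcave. Let $(X,P)=Z^\varpi(\cdot,x)$ and $\alpha=\dot X$. For any other control $\alpha'$, with path $X'$ from $x$, convexity gives
\[
\int_0^TV(X')\,dt+\bar u(X'(T))\geq\int_0^TV(X)\,dt+\bar u(X(T))+\langle P,\alpha'-\alpha\rangle .
\]
Moreover, $l_0(\alpha')+(\varpi+\eta+P)\cdot\alpha'\geq-H_0(\varpi+\eta+P)$, while $l_0(\alpha)+(\varpi+P)\cdot\alpha=-H_0(\varpi+P)$. Minimizing over $\alpha'$ and using $D^2H_0\geq\theta\,\mathrm{Id}$, we get
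\begin{align*}
u^{\varpi+\eta}(x,0)-u^\varpi(x,0)&\geq\int_0^T\big(H_0(\varpi+P)-H_0(\varpi+\eta+P)\big)\,dt\\
&\geq\langle a(\cT\varpi+P),\eta\rangle+\frac\theta2\|\eta\|_2^2 .
\end{align*}
By the definition of $\cT$, the integral of $a(\cT\varpi+P)$ against $\bar m$ is $Q$. This proves \eqref{eq:ascent} for $\tau=1$, and the concavity of $\cJ$ extends it to $\tau\in(0,1]$.

\emph{Step 2: contraction of the gap.} Let $\cE(\varpi)=\cJ(\varpi^*)-\cJ(\varpi)$. By \eqref{eq:twosided}, \eqref{eq:lip}, and \eqref{eq:strongmono}, the quantities $\cE(\varpi)$, $\|\varpi-\varpi^*\|_2^2$, and $\|g[\varpi]\|_2^2$ are comparable up to constants. Hence \eqref{eq:ascent} and \eqref{eq:geta} give $\lambda_1\in(0,1)$, depending on $\tau$, such that
\[
\cE\big((1-\tau)\varpi+\tau\cT\varpi\big)\le\lambda_1^2\,\cE(\varpi).
\]
Also, for any $\chi\in L^2$,
\[
\cE(\varpi+\chi)\le\cE(\varpi)+\|g[\varpi]\|_2\|\chi\|_2+C\|\chi\|_2^2\le\big(\cE(\varpi)^{1/2}+C\|\chi\|_2\big)^2 .
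\]

\emph{Step 3: the discrete iterates.} Since $\|(\varpi^q)^+\|_\infty\le R_0$, all iterates are bounded by $\max\{R,R_0\}$. So \eqref{eq:cons} holds for all of them with one constant. Step 2 yields
\[
\cE(\varpi^{q+1})^{1/2}\le\lambda_1\,\cE(\varpi^q)^{1/2}+C\delta_\gamma,
\]
and hence $\|\varpi^q-\varpi^*\|_2\le C(\lambda_1^q+\delta_\gamma)$. By \eqref{eq:cons} and \eqref{eq:lip},
\[
\|(\varpi^q)^+-\varpi^*\|_\infty\le C\delta_\gamma+\|\cT\varpi^q-\cT\varpi^*\|_\infty\le C(\lambda_1^q+\delta_\gamma).
\]
It follows that
\[
\|\varpi^{q+1}-\varpi^*\|_\infty\le(1-\tau)\|\varpi^q-\varpi^*\|_\infty+C\tau(\lambda_1^q+\delta_\gamma).
\]
This proves the stated bound for any fixed $\lambda$ with $\max\{\lambda_1,1-\tau\}<\lambda<1$. The bounds for $U^q$ and $M^q$ follow from Theorem~\ref{thm:main}.
\end{proof}

Thus the total error is $O(\delta_\gamma)$ once $q\geq|\log(h+\rho)|/|\log\lambda|$. If the tolerance is a sufficiently large multiple of $\delta_\gamma$, the algorithm has stopped by then.

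\begin{remark}
Without convexity, the undamped map $\cT$ can be unstable. Take $d=T=1$, $l_0(\alpha)=\alpha^2/2$, and $V=Q=0$. Let $\bar u''\geq-2/3$, with $\bar u(x)=-x^2/3$ near $0$, and let $\bar m$ be even and supported near $0$. For a small constant price $w$, the cost is strictly convex in $\alpha$, and \eqref{eq:ham} gives $P^w=-2(x-w)$. Hence $\cT w=-2w$.
\end{remark}

\section{Examples}\label{sec:examples}

We now test the sharpness of \eqref{eq:main}. In this section, $T=1$, $l_0(\alpha)=|\alpha|^2/2$, and $M_0(x)=\int_{E_x}\bar m$. We consider any solution of the scheme, and write $\err=\|\varpi-\varpi^*\|_\infty$.

\begin{proposition}\label{prop:sharp}
The following hold when $h+\rho$ is sufficiently small.
\begin{enumerate}
\item[i.] There are two fixed sets of smooth convex data with $d=1$ and $\gamma=1$ such that, on each mesh, one of them gives $\err\geq c(h+\rho)$.
\item[ii.] On each mesh, there are data with $d=1$ and $\gamma=1$ that give
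\[
\err\geq c\big(h+\rho+\varepsilon|\log(h+\rho)|\big).
\]
\item[iii.] Fix $\gamma\in[0,1)$. On each mesh with $h=\rho$, there are data with $d=2$ that give $\err\geq c\rho^{(1+\gamma)/2}$.
\end{enumerate}
In ii and iii, the data depend on the mesh, but they satisfy Assumptions~\ref{hyp:H}--\ref{hyp:m} with mesh-independent bounds.
\end{proposition}

The three parts are proved in the three examples below. Here $a(p)=-p$, so \eqref{eq:balance} gives
\begin{equation}\label{eq:ex0}
\varpi_k=-Q(t_k)-\E p_k,\qquad A_k=Q(t_k)+\E p_k-p_k .
\end{equation}
By Lemma~\ref{lem:char} and by \eqref{eq:ham}, respectively,
\begin{align}
\varpi_k+Q(t_k)&=-\E P_0+h\sum_{n\le k}\E DV(X_n)+O(h+\rho),\label{eq:ex1}\\
\varpi^*(t)+Q(t)&=-\int Du^*(x,0)\,\bar m\,dx+\int_0^t\!\!\int DV\,dm^*(t')\,dt' .\label{eq:ex2}
\end{align}

\subsection{Example 1: first order}
Let $\bar m$ be smooth, even, and supported in $[-1,1]$.

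First take $V(x)=x$, $\bar u=0$, and $Q=0$. Then $U_k$ is affine with slope $1-t_k$. So $\varpi_k=t_{k+1}-1$, while $\varpi^*(t)=t-1$. Thus $\err=h$, which proves i when $h\geq\rho/20$.

Now let $h<\rho/20$. Take $V=0$, $Q=5$, and a smooth convex $\bar u$ with bounded second derivative, $|\bar u'|\le2$, and $\bar u(x)=x^2/40$ on $[-20,20]$. Since $L\le2$, \eqref{eq:ex0} gives $A_k\in[1,9]$, and the same holds for the exact trading rates. The exact paths therefore end in $[-10,10]$ with mean $5$, so $\varpi^*=-5-5/20$.

Since $0<hA_{N-1}<\rho$, Lemma~\ref{lem:basic}.ii gives $p_{N-1}=D_\rho\bar u(X_{N-1})$. This equals $(X_{N-1}+\rho/2)/20$ when $|X_{N-1}|\le19$. Let $S_n=\sum_{j\le n}\xi_j$. Then $|X_{N-1}|\le11+|S_{N-1}|$, and hence
\[
\big|p_{N-1}-(X_{N-1}+\rho/2)/20\big|\le CS_{N-1}^4 .
\]
By Lemma~\ref{lem:basic}.iii,
\[
\E S_{n+1}^4-\E S_n^4\le\E\big[8S_n^2\xi_{n+1}^2+3\xi_{n+1}^4\big]\le Ch\rho^2,
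\]
so $\E S_{N-1}^4\le C\rho^2$. Since $\E X_{N-1}=5(1-h)$, \eqref{eq:ex0} yields
\[
\varpi^*-\varpi_{N-1}=\frac{\rho/2-5h}{20}+O(\rho^2)\geq\frac\rho{80}-C\rho^2 .
\]
This completes the proof of i.

\subsection{Example 2: the logarithm}
In this example, a continuum of optimal paths leaves the origin, and an agent there profits from the interpolation noise. Fix a smooth function $f$ with bounded derivatives such that
\[
f(y)\geq-y^2/2\ \text{ on }\R,\qquad f(y)=-y^2/2\ \text{ on }[-\tfrac12,\tfrac12],\qquad f(1)=\min f .
\]
Let $b=\frac12\min\{1,\rho/h\}$, and take
\[
V=0,\qquad\bar u(x)=f(x-b),\qquad\bar m=\mathbf 1_{[0,1]},\qquad Q=b-f(1).
\]
At the constant price $-b$, the running cost is $\frac12(\alpha-b)^2-\frac12b^2$. Hence
\[
u^{-b}(x,0)=-\tfrac12b^2+\min_y\big\{\tfrac12(y-x)^2+f(y)\big\},\qquad u^{-b}(1,0)-u^{-b}(0,0)=f(1).
\]
The demand at this price is $b-f(1)=Q$, so $\varpi^*=-b$.

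Let $x_*$ be a node nearest to $1$. Summing forward differences gives $\E P_0=U_0(x_*)-U_0(0)+O(\rho)$. By \eqref{eq:ex1} with $k=0$,
\[
U_0(x_*)-U_0(0)\le f(1)+\err+C(h+\rho).
\]
Equality in \eqref{eq:verif} and the boundedness of the optimal controls give $U_0(x_*)\geq f(1)-\frac12b^2-C\err$. Therefore
\begin{equation}\label{eq:ex3}
U_0(0)+\tfrac12b^2\geq-C(\err+h+\rho).
\end{equation}

We bound $U_0(0)$ from above by a reinforced walk of P\'olya urn type. Put $s_k=t_k+12\rho/b$, so that $s_0=24\max\{h,\rho\}$. Start a new chain at $X_0=0$, with the controls $A_k=b+v_k$, where
\[
v_0=0,\qquad v_{k+1}=v_k+\chi_{k+1},\qquad\chi_{k+1}=\mathbf 1_{\{k<n_*\}}\frac{\xi_{k+1}}{s_{k+1}},
\]
and $n_*$ is the first $k$ with $|v_k|>b/2$. Then $v$ is a martingale and $|v_k|\le b/2+\rho/s_0\le b\le1/2$. For $k<n_*$, we have $hb/2\le hA_k\le3hb/2\le3\rho/4$, so
\[
\E_k\xi_{k+1}^2=hA_k(\rho-hA_k)\in\big[\tfrac18hb\rho,\ \tfrac32hb\rho\big].
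\]
It follows that $\E v_N^2\le\frac32b\rho/s_0=b^2/8$. By Chebyshev's inequality, $\mathbb P(n_*\le N)\le1/2$, and therefore
\begin{equation}\label{eq:ex4}
\E\chi_n^2\geq\frac{hb\rho}{16s_n^2},\qquad1\le n\le N .
\end{equation}

Since $h\sum_{k<N}v_k=\sum_n(1-t_n)\chi_n$, we have
\[
X_N-b=(1+s_0)v_N+S,\qquad S=\sum_{n_*<n\le N}\xi_n .
\]
Here $\E S^2\le C\rho$, and $\E[f'(v_N)S]=0$ because $v$ is constant after $n_*$. Taylor's formula gives
\[
\E f(X_N-b)\le\E f(v_N)+C(h+\rho)=-\tfrac12\sum_n\E\chi_n^2+C(h+\rho).
\]
Also, $h\sum_{k<N}\E v_k^2=\sum_n(1-t_n)\E\chi_n^2$. Now \eqref{eq:verif} and \eqref{eq:ex4} give
\[
U_0(0)+\tfrac12b^2\le\err+C(h+\rho)-\frac12\sum_nt_n\E\chi_n^2\le\err+C(h+\rho)-\frac{b\rho}{32}\sum_n\frac{ht_n}{s_n^2}.
\]
We have $b\rho\geq\varepsilon/2$, and the last sum is at least $c|\log(h+\rho)|$ for small $h+\rho$. Comparing with \eqref{eq:ex3}, we obtain
\[
\err\geq c\,\varepsilon|\log(h+\rho)|-C(h+\rho).
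\]
If the first term on the right is at least twice the second, this proves ii. Otherwise, ii follows from i.

\subsection{Example 3: rough potentials}
Let $d=2$, $h=\rho$, $b=(2/3,1/3)$, and $\mathbf n=(1,-2)$, so that $\mathbf n\cdot b=0$. For a small constant $s\in(0,1)$, chosen below, set
\[
\ell=s\sqrt\rho,\qquad\vartheta(x)=\frac{\mathbf n\cdot x}\ell,\qquad\bar u=s\ell^2\cos\vartheta,\qquad V=s^2\ell^{2+\gamma}\sin\vartheta .
\]
Fix a smooth compactly supported density $\bar m$. Let $Q$ be the demand at the constant price $-b$, so that $\varpi^*=-b$. The assumptions hold uniformly in $s$ and $\rho$, and $|Q-b|\le L\le Cs\ell$. Below, the constants in $O(\cdot)$ do not depend on $s$ or $\rho$, and $o(1)$ refers to $\rho\to0$ with $s$ fixed.

Along an exact path, $\vartheta_t=\vartheta(X(t))$ satisfies
\[
\dot\vartheta_t=-\mathbf n\cdot P(t)/\ell=5s\sin\vartheta_1+O(s^2)=5s\sin\vartheta_0+O(s^2).
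\]
Hence $\cos\vartheta_t=\cos\vartheta_0-5st\sin^2\vartheta_0+O(s^2)$. By the Riemann-Lebesgue lemma,
\begin{equation}\label{eq:ex5}
\int_0^1\!\!\int\cos\vartheta\,dm^*(t)\,dt=-\tfrac54s+O(s^2)+o(1).
\end{equation}

For the optimal chain, \eqref{eq:ex0} gives $A_k=b+O(\ell)$. So $Y_k$ lies in the triangle with vertices $X_k$, $X_k+\rho(1,0)$, and $X_k+\rho(1,1)$, with barycentric coordinates $1/3+O(\ell)$. The increment $\Delta_k=\vartheta(X_{k+1})-\vartheta(X_k)$ takes the values $0$ and $\pm\sqrt h/s$, and
\[
\E_k\Delta_k=h\,\mathbf n\cdot A_k/\ell=O(h),\qquad\E_k\Delta_k^2=\big(\tfrac23+O(\ell)\big)\frac h{s^2}.
\]
Summing the second-order Taylor expansions of the cosine, we get
\[
\E\cos\vartheta(X_N)-\E\cos\vartheta(X_0)=-\frac h{3s^2}\sum_{k<N}\E\cos\vartheta(X_k)+O(1)+o(1).
\]
Thus $h\sum_{k<N}\E\cos\vartheta(X_k)=O(s^2)+o(1)$. Fix $s$ so small that, for all small $\rho$, this quantity differs from \eqref{eq:ex5} by at least $s$.

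Finally, subtract \eqref{eq:ex1} at $k=0$ from \eqref{eq:ex1} at $k=N-1$, and compare with the increment of \eqref{eq:ex2} over $[0,1]$. Since $DV=s^2\ell^{1+\gamma}\,\mathbf n\cos\vartheta$ and $\varpi^*$ is constant,
\[
2\err\geq|\varpi_{N-1}-\varpi_0|\geq\sqrt5\,s^3\ell^{1+\gamma}-C\rho .
\]
For $\gamma<1$ and $\rho$ small, the right-hand side is at least $c\rho^{(1+\gamma)/2}$. This proves iii and completes the proof of Proposition~\ref{prop:sharp}.

\end{document}
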